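# Frequentist Validity of Variational Bayes Under General Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational Bayes (VB) can be inconsistent in models with local latent variables, and its credible sets are usually too small. A popular response is to replace the Kullback–Leibler (KL) divergence by another $f$-divergence. We determine what this can achieve in smooth parametric models with finitely valued local variables. (1) If the complete-data log likelihood is bounded and concave, every smooth divergence, even one chosen from the data, solves the equations of ordinary variational EM up to an error of order $\sqrt{\log(n\mathcal V)/n}$. Here $\mathcal V$ measures the variance of the Monte Carlo weights in its gradient. Removing the bias of VB therefore requires exponentially variable weights. (2) Among divergences with power-law tails, VB is consistent in every model if and only if the divergence is within constant factors of the forward KL. (3) It is asymptotically exact in every model if and only if a reflection identity also holds. The exact divergences form an infinite-dimensional cone, which collapses to the forward KL when the global parameter is also factorized. We also prove a Bernstein–von Mises theorem for general divergences, whose limit need not be normal.

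Keywords: Bernstein–von Mises, variational methods, $f$-divergence, consistency, calibration, importance sampling

## 1 Introduction

Many Bayesian models attach a latent variable to each observation. Their posteriors grow in dimension with the data, which makes them expensive to sample. Variational Bayes (VB) approximates such a posterior by a product distribution, found by optimization.

We observe $x_1,\dots,x_n$. The model has a global parameter $\theta$ with prior $\pi$, and local variables $z_i=(z_{i1},\dots,z_{ik})$. The joint density is $\pi(\theta)\prod_i p_\theta(x_i,z_i)$. Write $\pi_n$ for the marginal posterior of $\theta$. The full posterior $P$ and its *mean-field* approximations $Q$ are
$$P(\theta,z)=\pi_n(\theta)\prod_i p_\theta(z_i\mid x_i),\qquad Q(\theta,z)=q(\theta)R(z),\qquad R=\prod_i r_i,\quad r_i=\prod_{j=1}^k r_{ij}.$$
The factors are otherwise unrestricted. For a convex function $f$, we minimize
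$$D_f(P\,\|\,Q)=\mathbb E_Q f(\mathrm dP/\mathrm dQ).$$
We call the optimal global factor $q_n$ the *$f$-VB posterior*. Ordinary VB minimizes $\mathrm{KL}(Q\|P)$, for which $f(t)=t-1-\log t$. The *forward KL* is $\mathrm{KL}(P\|Q)$, for which $f(t)=t\log t-t+1$.

Wang and Blei (2019) tied the frequentist behavior of ordinary VB to the *variational frequentist estimate* (VFE), the point estimate computed by variational EM. Their guarantees presuppose that the VFE is consistent, and they suggest that the analysis extends to other divergences. But the VFE can be inconsistent when the factorization is crude, and VB can undercover even when it is not. Other divergences have often been proposed as remedies.

This paper asks which divergences make VB correct however crude the factorization, and what they cost.

### 1.1 Main ideas

**The weight function.** Call $f$ *smooth* if $f\in C^2(0,\infty)$, $f''>0$ and $f(1)=f'(1)=0$. Define
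$$\psi(t)=tf'(t)-f(t),\qquad \Psi(u)=\psi(e^u),\qquad \rho(u)=\Psi'(u)=e^{2u}f''(e^u).$$
Let $L=\log(\mathrm dP/\mathrm dQ)$. Black-box methods estimate the gradient of $D_f$ by drawing from $Q$ and multiplying the ordinary VB gradient by the weight $\rho(L)$ (Wang, Liu and Liu, 2018).

Call a smooth $f$ *regular*, with exponents $(\alpha_-,\alpha_+)$, if $\rho(u)\sim c_\pm e^{\alpha_\pm u}$ as $u\to\pm\infty$ for some $c_\pm>0$. Table 1 gives examples.

| Divergence | $\rho(u)$, up to a constant | $(\alpha_-,\alpha_+)$ |
|---|---|---|
| Ordinary VB | $1$ | $(0,0)$ |
| Forward KL | $e^u$ | $(1,1)$ |
| $\alpha$-divergence (Hellinger: $\alpha=\frac12$; $\chi^2$: $\alpha=2$) | $e^{\alpha u}$ | $(\alpha,\alpha)$ |
| Jensen–Shannon | $e^u/(1+e^u)$ | $(1,0)$ |
| Jeffreys | $1+e^u$ | $(0,1)$ |

**Table 1:** Glossary of divergences

**The tilted conditional.** Fisher's identity computes the score of $\pi_n$ by averaging the complete-data score over the true conditional of $z$. We show that the score of $q_n$ is the same average, taken over $R$ reweighted by $\rho(L)$. Mild weights leave most local marginals close to those of $R$, and the method behaves like ordinary VB. Consistency in general requires weights that move $R$ all the way to the true conditional.

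**Results.**

- Theorem 2 and Corollary 3 show that variational EM governs every smooth divergence. Moving a distance $\delta$ from the VFE requires weights with relative variance exponential in $n\delta^2$. This rate is attained.
- Theorem 4 gives a dichotomy. A regular divergence is either inconsistent in a simple model, or yields a $q_n$ within constant factors of $\pi_n$ for every model and data set. Of the divergences in Table 1, only the forward KL is of the second kind.
- Theorem 5 is a variational Bernstein–von Mises theorem with an explicit limit.
- Theorems 6 and 7 identify all regular divergences that are asymptotically exact.

**Related work.** This work draws on two lines of research. The first studies ordinary VB. Wang and Titterington (2004, 2005) exhibited inconsistency and undercoverage. Westling and McCormick (2019) treated the VFE as an M-estimator. Han and Yang (2019) proved a normal limit governed by the complete-data information, which Theorem 5 extends to other divergences. Alquier and Ridgway (2020), Yang et al. (2020) and Zhang and Gao (2020) gave contraction rates, and Nguyen et al. (2026) derived consistency from a bounded KL divergence.

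The second line studies other divergences (Minka, 2005; Li and Turner, 2016; Dieng et al., 2017; Wan et al., 2020). It is classical that the forward KL matches marginals. Minka and Wan et al. derived fixed-point equations of the kind in Lemma 1. Jaiswal et al. (2020) proved consistency for Rényi orders above one; with local variables, they assume that the conditional posterior of those variables concentrates. Margossian, Pillaud-Vivien and Saul (2025) ordered divergences by their variances on Gaussian targets. Margossian, Rankin and Saul (2025) gave guarantees for $f$-divergences under symmetry.

The closest precedents for Theorem 2 concern Monte Carlo error. Geffner and Domke (2021) showed that unbiased $\alpha$-divergence gradients degrade exponentially with dimension. Daudel et al. (2023) showed that importance-weighted Rényi bounds collapse toward the usual bound in high dimension. Chatterjee and Diaconis (2018) related the cost of importance sampling to relative entropy. Theorem 2 instead locates the exact optimum, uniformly over $f$. We know of no earlier necessary and sufficient conditions on the divergence for consistency or exactness.

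**This paper.** Section 2 studies the tilted conditional. Section 3 states the main results. Section 4 applies them to two models, and Section 5 concludes. Complete proofs are in the appendix.

## 2 The tilted conditional

The data are independent draws from $p_{\theta_0}(x)=\sum_z p_{\theta_0}(x,z)$, with expectation $\mathbb E_0$. Gradients are in $\theta$. Limits hold almost surely, for every choice of minimizers.

**Assumption 1.** Throughout, a *model* satisfies the following conditions.

1. (Prior) $\Theta\subset\mathbb R^d$ is a compact box with $\theta_0$ in its interior, and $\pi$ is continuous and positive on $\Theta$.
2. (Smoothness) Each $z_{ij}$ takes finitely many values. The density $p_\theta(x,z)$ is positive and $C^2$ in $\theta$. For some $B(x)\ge1$ with $\mathbb E_0B^3<\infty$,
$$-\log p_\theta(z\mid x)\le B(x),\qquad |\nabla\log p_\theta(x,z)|\le B(x),\qquad |\nabla^2\log p_\theta(x,z)|\le B(x)^2.$$
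3. (Identifiability) No $\theta\ne\theta_0$ gives the same law of $x$, and $I_{\rm obs}=-\mathbb E_0\nabla^2\log p_{\theta_0}(x)$ is positive definite.

We do not assume that $p_\theta(z\mid x)$ is close to a product. We call a model *loose* if, with positive probability, $p_{\theta_0}(z\mid x)$ is not a product over its $k$ coordinates.

Write $B_i=B(x_i)$, $P_\theta=\prod_ip_\theta(\cdot\mid x_i)$, and
$$b=\frac{q_n}{\pi_n},\qquad \ell_i(\theta,z_i)=\log\frac{p_\theta(z_i\mid x_i)}{r_i(z_i)},\qquad W_\theta=\exp\sum_i\ell_i,$$
so that $e^L=W_\theta/b(\theta)$. The *tilted conditional* is the distribution
$$T_\theta(z)\propto\rho(L(\theta,z))\,R(z).$$

**Lemma 1.** *Let $f$ be smooth. A minimizer exists. For every minimizer, the factors are positive, $q_n/\pi$ is $C^1$, and there is a constant $\lambda$ such that*
$$\mathbb E_R\Psi(L(\theta,z))=\lambda\quad\text{for all }\theta,\tag{1}$$
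$$\mathbb E_Q[\Psi(L)\mid z_{ij}=a]=\lambda\quad\text{for all }i,j,a.\tag{2}$$
*These equations imply*
$$\nabla\log\frac{q_n}{\pi}(\theta)=\mathbb E_{T_\theta}\sum_i\nabla\log p_\theta(x_i,z_i).\tag{3}$$
*They also imply that $r_i\ge e^{-(k+1)B_i}$ and that the range of $\ell_i(\theta,\cdot)$ has diameter at most $(k+1)B_i$.*

*Proof sketch of Lemma 1.* Equations (1) and (2) are first-order conditions, and (3) is the derivative of (1). See Appendix B. ∎

For ordinary VB, $T_\theta=R$. For the forward KL, $T_\theta=P_\theta$.

## 3 Frequentist validity of $f$-variational Bayes

### 3.1 The cost of leaving the variational frequentist estimate

The VFE maximizes the *variational log likelihood*
$$M_n(\theta)=\sum_i\max_{r\text{ a product}}\mathbb E_r\log\frac{p_\theta(x_i,z)}{r(z)}.$$
Variational EM alternates between two steps. The M step maximizes
$$F(\theta)=\frac1n\sum_i\mathbb E_{r_i}\log p_\theta(x_i,z_i).$$
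The E step solves the mean-field equations $\mathrm{res}(r_i;\theta,x_i)=0$, where
$$\mathrm{res}(r;\theta,x)=\max_{j,a,a'}\Big\{\mathbb E_r\Big[\log\frac{p_\theta(x,z)}{r(z)}\,\Big|\,z_j=a\Big]-\mathbb E_r\Big[\log\frac{p_\theta(x,z)}{r(z)}\,\Big|\,z_j=a'\Big]\Big\}.$$

**Assumption 2.** The bound $B$ is constant, $\log p_\theta(x,z)$ is concave in $\theta$, and $\sum_z\nabla^2\log p_\theta(x,z)\preceq-\kappa\,\mathrm{Id}$ for some $\kappa>0$.

This holds for minimal exponential families on finite sample spaces, such as Boltzmann machines with hidden units.

Put $U=(k+1)B$. The *weight variance* of a fit is
$$\mathcal V=\sup\frac{\mathbb E\,\rho(L+u)^2}{\{\mathbb E\,\rho(L+u)\}^2}.$$
The supremum is over $|u|\le U$ and over the expectations $\mathbb E_Q$ and $\mathbb E_Q[\,\cdot\mid\theta]$, $\theta\in\Theta$. The ratio is the usual number of draws per effective draw. The shift $u$ allows for a bounded error in the log normalizing constant. Ordinary VB has $\mathcal V=1$, and weights confined to $[1,N]$ have $\mathcal V\le N$.

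**Theorem 2** (Universality of variational EM). *Under Assumption 2, there is a constant $C$, depending only on the model and prior, with the following property. Take any $n\ge2$, any data set and any smooth $f$. Let $\bar\theta$ maximize $F$ at the fitted local factors, and put $\varepsilon=\sqrt{\log(n\mathcal V)/n}$. Then*
$$q_n\big(|\theta-\bar\theta|>C\varepsilon\big)\le(n\mathcal V)^{-2},\qquad \frac1n\sum_i\mathrm{res}(r_i;\bar\theta,x_i)\le C\varepsilon .$$

*Proof sketch of Theorem 2.* The weights move a typical local marginal by $O(\varepsilon)$, so (3) reduces to the M step. For the same reason, the averaged weight function is almost invariant under shifts by differences of $\ell_i$. The averaged $\Psi$ is then almost affine on the range of $\ell_i$, and (2) reduces to the E step. See Appendix C. ∎

The bound is deterministic and uniform in $f$. It therefore covers divergences that depend on $n$ or on the data.

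**Corollary 3.** *Suppose also that the mean-field equations have a unique solution $r_{\theta,x}$, and that $\|r-r_{\theta,x}\|_1\le C'\,\mathrm{res}(r;\theta,x)$ for all positive products $r$. Then $|n^{-1}\nabla M_n(\bar\theta)|\le C\varepsilon$ whenever $\bar\theta$ is interior. If $n^{-1}M_n$ is strongly concave with a fixed modulus, then $q_n$ puts mass at least $1-n^{-2}$ within $C\varepsilon$ of the VFE.*

*Proof of Corollary 3.* The maximizer in the definition of $M_n$ is $r_{\theta,x_i}$. The envelope theorem and Theorem 2 give $|n^{-1}\nabla M_n(\bar\theta)-\nabla F(\bar\theta)|\le C\varepsilon$, which proves the first claim. Let $\check\theta$ be the VFE. Optimality gives $\nabla F(\bar\theta)^\top(\check\theta-\bar\theta)\le0\le\nabla M_n(\check\theta)^\top(\check\theta-\bar\theta)$. Strong concavity then gives $c|\check\theta-\bar\theta|^2\le C\varepsilon|\check\theta-\bar\theta|$. ∎

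In this setting, no divergence with subexponential weight variance can dispense with the consistency of the VFE.

### 3.2 Consistent divergences

We now ignore cost and drop Assumption 2.

**Theorem 4** (Classification of consistent divergences). *For regular $f$, the following are equivalent.*

1. *In every model, $q_n$ converges weakly to the point mass at $\theta_0$.*
2. *$\alpha_+=1$ and $\alpha_->0$.*
3. *$f(t)$ lies between two positive multiples of $t\log t-t+1$.*
4. *There is a constant $C_f$ such that $C_f^{-1}\pi_n\le q_n\le C_f\pi_n$ for every model and every data set.*

*If these fail, there is a model with $d=1$ and $k=2$ in which $q_n$ is inconsistent for all but finitely many $\theta_0$.*

*Proof sketch of Theorem 4.* Under condition 2, $\psi$ lies between two affine functions, and (1) bounds $b$. For the converse, we use a model whose optimal local factors are exactly uniform. A large deviation computation locates $T_\theta$, and (3) shows that the score of $q_n$ is biased. See Appendix D. ∎

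### 3.3 The variational Bernstein–von Mises theorem

Next let $k=1$, so that each $z_i$ has one unrestricted factor. The only approximation is then the independence of $\theta$ and $z$.

Let $\hat\theta_n$ be the maximum likelihood estimate, and let $\phi$ be the $\mathcal N(0,I_{\rm obs}^{-1})$ density. Define the missing information and its seminorm,
$$I_{\rm mis}=\mathbb E_0\,\mathrm{Var}_{\theta_0}\{\nabla\log p_{\theta_0}(x,z)\mid x\},\qquad \|h\|_{\rm mis}=(h^\top I_{\rm mis}h)^{1/2}.$$
For $X\sim\mathcal N(0,1)$, put
$$V_\delta=e^{\delta X-\delta^2/2},\qquad H(b,\delta)=\mathbb E\,\psi(V_\delta/b).$$

**Theorem 5** (Variational Bernstein–von Mises theorem). *Let $k=1$, and let $f$ be regular with $\alpha_-\ge0$ and $\alpha_+\le1$. There is a unique pair of a constant $\lambda_*$ and a positive function $\omega$ such that*
$$H(\omega(\delta),\delta)=\lambda_*\ \text{ for all }\delta\ge0,\qquad \int\phi(h)\,\omega(\|h\|_{\rm mis})\,\mathrm dh=1.$$
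*Under $q_n$, the law of $h=\sqrt n(\theta-\hat\theta_n)$ converges in total variation to the density*
$$\phi(h)\,\omega(\|h\|_{\rm mis}).$$

*Proof sketch of Theorem 5.* In the limit, a product measure that stays comparable to $P_{\hat\theta_n}$ can only shift the mean of the conditional score. This reduces the problem to Gaussian shifts. Anderson's inequality shows that the best shift is zero, and the global factor can then be optimized pointwise. See Appendix E. ∎

For the $\alpha$-divergence with $0\le\alpha\le1$, we find $\omega(\delta)\propto e^{-(1-\alpha)\delta^2/2}$. The limit is normal with precision $I_{\rm obs}+(1-\alpha)I_{\rm mis}$. At $\alpha=0$ this agrees with Han and Yang (2019). The term $I_{\rm mis}$ is absent from Theorem 5 of Wang and Blei (2019), which we do not use.

For the Jeffreys divergence, $1/\omega-\log\omega=\delta^2/2+\text{const}$. Hence $\omega(\delta)\sim2/\delta^2$, and the limit is not normal unless $I_{\rm mis}=0$.

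### 3.4 Exact divergences

Call $f$ *exact* in a model if $\|q_n-\pi_n\|_{\rm TV}\to0$. The credible sets of $q_n$ then have the same asymptotic guarantees as those of the true posterior.

**Theorem 6** (Classification of exact divergences). *For regular $f$, the following are equivalent.*

1. *$f$ is exact in every model.*
2. *$\alpha_+=1$, and $\psi$ satisfies the reflection identity*
$$\psi(t)+t\,\psi(1/t)=0\quad\text{for all }t>0.\tag{4}$$
3. *For some positive, continuous, integrable function $\nu$,*
$$f(t)=\int_0^\infty\big\{t(\log t-a)_++(1-te^a)_+\big\}\,\nu(a)\,\mathrm da.$$

*In loose models, every $f$ that satisfies the conditions of Theorem 4 is exact.*

*Proof sketch of Theorem 6.* At the optimum, the pair $(P_\theta,R)$ is asymptotically either singular or a Gaussian shift. Both limits are unchanged when the two measures are swapped. Identity (4) makes $\mathbb E_R\psi(W_\theta)$ change sign under the swap, so $b=1$ solves (1) in the limit. Necessity follows from Theorems 4 and 5. See Appendix F. ∎

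The forward KL corresponds to $\nu(a)=e^{-a}$. Every positive continuous $\nu$ with $\nu(a)\sim ce^{-\beta a}$, for some $c,\beta>0$, gives a regular exact divergence.

The last statement of the theorem has a counterintuitive consequence. A consistent divergence that violates (4) is miscalibrated when $k=1$ and $I_{\rm mis}\ne0$. It becomes exact when the local family is made crude enough to be loose.

Finally, we factorize the global parameter as well.

**Theorem 7** (Rigidity of the forward KL). *Let $f$ be regular, and restrict $q$ to products $\prod_lq_l(\theta_l)$. Each fitted $q_l$ approaches the marginal posterior of $\theta_l$ in total variation, in every model, if and only if $D_f$ is a multiple of the forward KL.*

*Proof sketch of Theorem 7.* Models with $d=1$ force (4). Correlated Gaussian posteriors impose a further differential equation, which has a one-dimensional space of admissible solutions. See Appendix G. ∎

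## 4 Applications

### 4.1 Bayesian mixture models

Consider the mixture studied by Wang and Blei (2019), with $K\ge2$ equally weighted components $\mathcal N(\theta_l,1)$. Let $z_i$ be the label. To identify the components, take $\Theta$ to be a product of disjoint intervals.

**Corollary 8.** *Let $f$ be as in Theorem 5. Then $q_n$ concentrates at rate $n^{-1/2}$ around the maximum likelihood estimate. It is exact if and only if (4) holds.*

*Proof of Corollary 8.* Assumption 1 holds with $B(x)=C(1+|x|)$. The conditional score depends on the label, so $I_{\rm mis}\ne0$. The first claim follows from Theorem 5 and the second from Step 1 of Appendix F. ∎

### 4.2 Missing data

Let pairs $y\in\{\pm1\}^2$ have law $e^{\theta y_1y_2}/(4\cosh\theta)$, so that their correlation is $\tanh\theta$. Half of the pairs are missing: $x_i$ is an observed pair, and $z_i$ is an independent unobserved pair. The prior is uniform on $[0,\tau]$ with $\tau<1$, and $k=2$.

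Put $\bar s=n^{-1}\sum_ix_{i1}x_{i2}$ and $S=n^{-1}\sum_iz_{i1}z_{i2}$. Equation (3) becomes
$$n^{-1}(\log q_n)'(\theta)=\bar s+\mathbb E_{T_\theta}S-2\tanh\theta.\tag{5}$$

**Corollary 9.** *Let $f_n$ be any smooth divergences, possibly chosen from the data.*

1. *If $\log\mathcal V=o(n)$, then $q_n$ concentrates where $\tanh\theta=\frac12\tanh\theta_0$.*
2. *If $q_n$ is consistent, then $\mathcal V\ge e^{cn}$ for large $n$, where $c>0$ does not depend on the $f_n$.*
3. *Let $\tau\le1/(6e)$ and use the $\alpha$-divergence with $0<\alpha\le1$. Then $\log\mathcal V\le n\alpha^2$. For large $n$, $q_n$ has spread $O(n^{-1/2})$ around a point at distance at least $c\alpha$ from the VFE.*

Part 3 shows that the dependence on $\mathcal V$ in Corollary 3 is sharp.

*Proof of Corollary 9.* Write $r_j(a)\propto e^{\eta_ja}$. The residual is twice the larger of $|\eta_1-\theta\tanh\eta_2|$ and $|\eta_2-\theta\tanh\eta_1|$. It is therefore at least $2(1-\tau)\max_j|\eta_j|$. So Corollary 3 applies with $r_{\theta,x}$ uniform and $n^{-1}M_n=\theta\bar s-2\log\cosh\theta+\text{const}$. For large $n$, the VFE solves $\tanh\check\theta=\bar s/2$. This gives parts 1 and 2.

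For part 3, $R$ is uniform by Lemma 11 in Appendix D. Hence $T_\theta=P_{\alpha\theta}$. Given $\theta$, the weights have relative second moment $(1+\tanh^2\alpha\theta)^n\le e^{n\alpha^2}$. Their conditional mean is constant by (1), because $\rho=1+\alpha\Psi$. The same bound therefore holds under $Q$. The right side of (5) equals $\tanh(\alpha\check\theta)$ at $\check\theta$, and its derivative lies in $[-2,-\frac12]$. ∎

## 5 Discussion

Changing the divergence can repair mean-field VB, but only in a narrow way. Divergences with moderate weights reproduce variational EM, including its bias. Regular divergences that are always consistent are comparable to the forward KL, and the reflection identity singles out those that are also calibrated.

Theorems 2 and 4, and the sufficiency part of Theorem 6, use only equations (1) and (2). They therefore hold at every stationary point, not only at global optima.

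Theorem 2 concerns weights attached to draws from $Q$. It is not a lower bound for all algorithms. In particular, it leaves room for methods that use Markov chains (Naesseth et al., 2020) or correct the bias by simulation (Balke et al., 2026).

We have assumed finitely valued local variables and a compact parameter space. The classifications also assume power-law tails for $f''$. We leave open continuous local variables, slowly varying corrections to those tails, and discrepancies that are not $f$-divergences.

# Appendix

## A Preliminaries

The positive constants $c,C$ may change from line to line. We write $f(0)=f(0+)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$; either may be infinite. The function $\psi$ is strictly increasing, with $\psi(1)=0$ and $\psi(0+)=-f(0)$. We use four standard facts.

**(A1) Divergences.** For finite measures, let $D_f(\mu\|\nu)=\int f(\mathrm d\mu/\mathrm d\nu)\,\mathrm d\nu+f'(\infty)\,m$, where $m$ is the mass of the part of $\mu$ singular to $\nu$. By Jensen's inequality, $D_f$ does not increase under measurable maps. It is jointly lower semicontinuous under weak convergence (Ambrosio et al., 2000, Theorem 2.34).

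**(A2) The exact posterior.** Almost surely, $n^{-1}\sum_iB_i^3$ is bounded and $\max_{i\le n}B_i=o(n^{1/3})$.

The gradient and Hessian of $\log p_\theta(x)$ are bounded by $B$ and $2B^2$. Those of $\log p_\theta(z\mid x)$ are bounded by $2B$ and $3B^2$. The uniform law of large numbers and Taylor's theorem give $\hat\theta_n\to\theta_0$ and, for large $n$,
$$\sum_i\log\frac{p_\theta(x_i)}{p_{\hat\theta_n}(x_i)}\le-cn|\theta-\hat\theta_n|^2\quad\text{on }\Theta.$$
They also show that the posterior density $\tilde\pi_n$ of $h=\sqrt n(\theta-\hat\theta_n)$ converges pointwise to $\phi$, with $\tilde\pi_n(h)\le Ce^{-c|h|^2}$.

The law of the iterated logarithm gives $|\hat\theta_n-\theta_0|=o(n^{-1/3})$. Hence, for $N_n=\{|\theta-\theta_0|\le n^{-1/3}\}$ and large $n$,
$$\pi_n(N_n^c)\le e^{-cn^{1/3}}.$$

**(A3) Small increments.** Let $W=\exp\sum_i\ell_i$, where the $\ell_i$ are independent and $\mathbb Ee^{\ell_i}=1$. Suppose $\max_i\|\ell_i\|_\infty\to0$ and $\sum_i\mathbb E\ell_i^2\to\delta^2\in[0,\infty]$. Expanding $e^{s\ell}-1-s(e^\ell-1)$ gives, for each real $s$,
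$$\log\mathbb EW^s=\big\{\tfrac12s(s-1)+o(1)\big\}\sum_i\mathbb E\ell_i^2.$$
If $\delta<\infty$, then $W$ converges in law to $V_\delta$ and each real moment stays bounded. If $\delta=\infty$, then $\mathbb E\sqrt W\to0$.

**(A4) Gaussian averages.** Let $g$ be continuous, with at most exponential growth. If $\mathbb Eg(\delta X)=0$ for all $\delta>0$, then $g$ is odd. Indeed, the substitution $y=u^2$ turns the hypothesis into a vanishing Laplace transform for the even part of $g$.

## B Proof of Lemma 1

The family of product measures is weakly compact, so a minimizer exists by (A1). The minimum is finite, as the choice of $\pi_n$ and uniform $R$ shows.

Fix the optimal $R$, and define $W_\theta$ on its support. Write a competitor as $q=\pi_nb+q^s$, with $q^s$ singular. Up to a term free of $q$, the objective plus $\lambda q(\Theta)$ equals
$$\int\pi_n\big\{b\,\mathbb E_Rf(W_\theta/b)+\lambda b\big\}\,\mathrm d\theta+(f(0)+\lambda)\,q^s(\Theta).$$
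Let $\lambda\in(\psi(0+),\psi(\infty))$, so that $f(0)+\lambda>0$. The expression in braces is strictly convex in $b$, with derivative $\lambda-\mathbb E_R\psi(W_\theta/b)$. This derivative has a unique zero $b_\lambda(\theta)$, which lies between the smallest and largest values of $W_\theta/\psi^{-1}(\lambda)$.

By the implicit function theorem, $b_\lambda(\theta)$ is $C^1$ in $(\lambda,\theta)$. So some $\lambda$ gives $\int\pi_nb_\lambda=1$, and then $\pi_nb_\lambda$ is the unique optimal $q$. This proves (1). Differentiating (1) gives $\mathbb E_R[\rho(L)\nabla L]=0$, which is (3).

Now fix all factors except $r_{ij}$. The objective is a sum over $a$ of convex functions of $r_{ij}(a)$. At a positive value, the derivative is $-\mathbb E_Q[\Psi(L)\mid z_{ij}=a]>-\psi(\infty)$. At zero it is $-\psi(\infty)$. So the optimal $r_{ij}$ is positive and these derivatives are equal. Averaging over $a$ and using (1) gives (2).

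By (2), changing $z_{ij}$ from $a$ to $a'$ cannot move $L$ strictly in the same direction for all values of the other variables. Therefore
$$\Big|\log\frac{r_{ij}(a)}{r_{ij}(a')}\Big|\le\max_{\theta,\,z_{-j}}\Big|\log\frac{p_\theta(a,z_{-j}\mid x_i)}{p_\theta(a',z_{-j}\mid x_i)}\Big|\le B_i.\tag{6}$$
Since $z_i$ takes at most $e^{B_i}$ values, the last two claims follow. ∎

## C Proof of Theorem 2

We first show that a function with an almost periodic derivative is almost affine along its periods.

**Lemma 10.** *Let $G$ be increasing and $C^1$, and let $A\subset\mathbb R$ be finite with diameter $a\le U$. Let $g\ge0$ and $\gamma=\int_{-U}^Ug$. Suppose*
$$\int_{-U}^U|G'(u+y)-g(u)|\,\mathrm du\le\Delta\quad\text{for all }y\in A.$$
*Then there is $s\ge\gamma/(3U)$ with $sa\le\gamma+\Delta$ and*
$$|G(y)-G(y')-s(y-y')|\le7\Delta\quad\text{for all }y,y'\in A.$$

*Proof.* If $a=0$, take $s=\gamma/(3U)$. Otherwise translate so that $\min A=0$, and put $K=G(a)-G(0)$. For $y'\le y$ in $A$ and $|u|\le U$, the hypothesis gives
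$$\big|\{G(y+u)-G(y'+u)\}-\{G(y)-G(y')\}\big|\le2\Delta.\tag{7}$$
By Fubini's theorem,
$$\int_0^a\{G(y+u)-G(y'+u)\}\,\mathrm du=\int_{y'}^y\{G(a+v)-G(v)\}\,\mathrm dv.$$
Applying (7) to both sides yields $|G(y)-G(y')-(K/a)(y-y')|\le4\Delta$.

The hypothesis at $y=0$ gives $|G(U)-G(-U)-\gamma|\le\Delta$, so $K\le\gamma+\Delta$. Cover $[-U,U]$ by at most $3U/a$ intervals $[v,v+a]$ with $|v|\le U$. By (7), $\gamma-\Delta\le(3U/a)(K+2\Delta)$, and so $K\ge a\gamma/(3U)-3\Delta$. Now take $s=\max\{K/a,\ \gamma/(3U)\}$. ∎

**Step 1: local marginals.** Let $T_{\theta,u}\propto\rho(L+u)R$, and let $T^i_{\theta,u}$ be its marginal on $z_i$. Because $R$ is a product, for $|u|\le U$,
$$\sum_i\mathrm{KL}(T^i_{\theta,u}\|r_i)\le\mathrm{KL}(T_{\theta,u}\|R)\le\log\mathcal V.$$
The second inequality is Jensen's. The Pinsker and Cauchy–Schwarz inequalities give
$$\frac1n\sum_i\|T^i_{\theta,u}-r_i\|_1\le\sqrt2\,\varepsilon.\tag{8}$$

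**Step 2: the global factor.** By (3) and (8),
$$|\nabla\log(q_n/\pi)-n\nabla F|\le\sqrt2Bn\varepsilon.$$
Since $r_i\ge e^{-U}$, the function $F$ is strongly concave with modulus $\kappa e^{-U}$. Also, $\log(q_n/\pi)$ is $nB$-Lipschitz on a box, so $q_n\le Cn^d$. Hence
$$q_n(\theta)\le Cn^d\exp\big\{-\tfrac12\kappa e^{-U}n|\theta-\bar\theta|^2+\sqrt2Bn\varepsilon|\theta-\bar\theta|\big\}.$$
Recall that $n\varepsilon^2=\log(n\mathcal V)$. For a large constant $M$, the set $N=\{|\theta-\bar\theta|\le M\varepsilon\}$ therefore satisfies $q_n(N^c)\le(n\mathcal V)^{-2}$.

**Step 3: the local factors.** For fixed $\theta$, put
$$G_i(v)=\mathbb E_R\Psi(L-\ell_i+v),\qquad g(u)=\mathbb E_R\,\rho(L+u),\qquad \gamma(\theta)=\int_{-U}^Ug.$$
The variable $L-\ell_i$ does not depend on $z_i$. So
$$T^i_{\theta,u}(z)=r_i(z)\,G_i'(u+\ell_i(\theta,z))/g(u).$$
Lemma 10 thus applies to $G_i$, with $A$ the range of $\ell_i(\theta,\cdot)$ and
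$$\Delta_i(\theta)=e^U\int_{-U}^Ug(u)\,\|T^i_{\theta,u}-r_i\|_1\,\mathrm du.$$
Let $s_i(\theta)$ be the slope that it constructs. By (8), $n^{-1}\sum_i\Delta_i(\theta)\le C\varepsilon\gamma(\theta)$.

Choose $j,a,a'$ attaining $e_i=\mathrm{res}(r_i;\bar\theta,x_i)$, and put
$$d_i(\theta)=\mathbb E_{r_i}[\ell_i\mid z_{ij}=a]-\mathbb E_{r_i}[\ell_i\mid z_{ij}=a'].$$
By (2), the same difference with $G_i(\ell_i)$ in place of $\ell_i$ integrates to zero against $q_n$. Hence
$$\int s_id_i\,\mathrm dq_n\le7\int\Delta_i\,\mathrm dq_n.\tag{9}$$
On $N$, we have $d_i\ge e_i-2BM\varepsilon$ and $s_i\ge\gamma/(3U)$. Off $N$, we have $s_id_i\ge-\gamma-\Delta_i$.

Let $\bar\gamma=\int\gamma\,\mathrm dq_n$. The Cauchy–Schwarz inequality under $Q$ gives
$$\int_{N^c}\gamma\,\mathrm dq_n\le\sqrt{\mathcal Vq_n(N^c)}\;\bar\gamma\le\bar\gamma/n.$$
In particular, $\int_N\gamma\,\mathrm dq_n\ge\bar\gamma/2$. Inserting these bounds in (9) yields
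$$e_i\le2BM\varepsilon+6U\Big\{\frac8{\bar\gamma}\int\Delta_i\,\mathrm dq_n+\frac1n\Big\}.$$
Averaging over $i$ completes the proof. ∎

## D Proof of Theorem 4

**2 ⇔ 3.** Both functions vanish only at $t=1$, and both are quadratic there. Integrating $f''$ twice shows that $f(0)<\infty$ exactly when $\alpha_->0$. It also shows that $f(t)$ has order $t\log t$ at infinity exactly when $\alpha_+=1$.

**2 ⇒ 4 ⇒ 1.** The function $\psi_0=\psi+f(0)$ increases from zero, and $\psi_0(t)/t\to c_+$. So there are constants, depending only on $f$, with
$$c(t-\tfrac12)\le\psi_0(t)\le\tfrac c4+Ct.$$
Put $\lambda_0=\lambda+f(0)=\mathbb E_Q\psi_0(e^L)$. Since $\mathbb E_Qe^L=1$, we have $c/2\le\lambda_0\le c/4+C$. Since $\mathbb E_Re^L=1/b(\theta)$, equation (1) gives
$$c\,(1/b-\tfrac12)\le\lambda_0\le\tfrac c4+C/b.$$
These inequalities bound $b$ above and below, which proves condition 4. Condition 1 then follows from (A2).

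**1 ⇒ 2.** We use the model of Section 4.2. By regularity,
$$K=\sup_{u\in\mathbb R,\ |v|\le1}\frac{\rho(u+v)}{\rho(u)}<\infty.$$

**Lemma 11.** *If $\tau\le1/(6K)$, then $R$ is uniform.*

*Proof.* Fix $i$ and write $r_{ij}(a)\propto e^{\eta_ja}$. By (6), $|\eta_j|\le\tau$. By symmetry we may assume $\eta_1\ge|\eta_2|$.

Write $L=L'+v$, where $v=\theta z_{i1}z_{i2}-\eta_1z_{i1}-\eta_2z_{i2}$ and $L'$ does not depend on $z_i$. Put $G(v)=\mathbb E_R\Psi(L'+v)$. On $|v|\le3\tau$, we have $m(\theta)\le G'\le Km(\theta)$, where $m(\theta)>0$ is the minimum of $G'$ there.

Let $G_{\pm\pm}$ denote the values of $G$ at the four values of $z_i$. Equation (2) for $z_{i1}$ reads
$$\int\{(G_{--}-G_{++})+(G_{-+}-G_{+-})\}\,\mathrm dq_n=\tanh\eta_2\int\{(G_{++}-G_{-+})+(G_{--}-G_{+-})\}\,\mathrm dq_n.$$
On the left, the arguments differ by $2(\eta_1+\eta_2)\ge0$ and $2(\eta_1-\eta_2)\ge0$. So the left side is at least $4\eta_1\int m\,\mathrm dq_n$. On the right, they differ by at most $4\tau$. So the right side is at most $8K\tau\eta_1\int m\,\mathrm dq_n$. Hence $\eta_1=\eta_2=0$. ∎

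Fix such a $\tau$. Suppose condition 2 fails and $q_n$ converges to the point mass at $\theta_0\in(0,\tau)$. Put $s_0=\tanh\theta_0$.

Take a smooth cutoff $\varphi$ that vanishes at $0$ and $\tau$ and equals one near $\theta_0$. Then $\int\varphi q_n'=-\int\varphi'q_n=O(1)$. Together with (5), this gives
$$\int\mathbb E_{T_\theta}S\,\mathrm dq_n\to s_0.\tag{10}$$

By (5), $\log q_n$ is $4n$-Lipschitz, so $q_n\le Cn$. The set $\{q_n<1/n\}$ has $q_n$-mass at most $\tau/n$. Also, $n^{-1}\log\pi_n$ converges uniformly to a continuous function that vanishes at $\theta_0$. Hence $n^{-1}\log b\to0$ in $q_n$-probability.

Let $g(u)=\alpha_+u$ for $u\ge0$ and $g(u)=\alpha_-u$ for $u<0$. Then $\log\rho=g+O(1)$. By Lemma 11, $L=n(\theta S-\log\cosh\theta)-\log b$. Along any sequence with $\theta\to\theta_0$ and $\log b(\theta)=o(n)$, Stirling's formula gives, uniformly over the $n+1$ values of $S$,
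$$T_\theta(S=s)\propto e^{nJ(s)+o(n)},\qquad J(s)=g(\theta_0s-\log\cosh\theta_0)-\int_0^s\operatorname{artanh}y\,\mathrm dy.$$
So $S$ concentrates on the maximizers of $J$. A unique maximizer different from $s_0$ contradicts (10). There are three cases.

*Case $\alpha_-\ge\alpha_+$.* Here $J$ is strictly concave, and $\alpha_+\ne1$ because condition 2 fails. The argument of $g$ is positive at $s_0$. So $J'(s_0)=(\alpha_+-1)\theta_0\ne0$, and the maximizer is not $s_0$.

*Case $\alpha_-<\alpha_+$ and $(\alpha_-,\alpha_+)\ne(0,1)$.* Here $g(u)=\max_\pm\alpha_\pm u$. The maximizers of $J$ are the points $\tanh(\alpha\theta_0)$ for which $\alpha\in\{\alpha_-,\alpha_+\}$ maximizes
$$\Lambda(\alpha)=\log\cosh(\alpha\theta_0)-\alpha\log\cosh\theta_0=\frac{\alpha^2-\alpha}2\theta_0^2-\frac{\alpha^4-\alpha}{12}\theta_0^4+\cdots.$$
With $w=\alpha^2-\alpha$, we have $\alpha^4-\alpha=w(w+2\alpha+1)$. So both displayed coefficients agree at $\alpha_-$ and $\alpha_+$ only for the excluded pair $(0,1)$. By analyticity, $\Lambda(\alpha_-)\ne\Lambda(\alpha_+)$ for all but finitely many $\theta_0$, and the maximizer is then unique.

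It equals $s_0$ only if the winning exponent is $1$. The other exponent would then have $\Lambda<0$, and so lie in $(0,1)$ by convexity of $\Lambda$. That is condition 2, which we have excluded.

*Case $(\alpha_-,\alpha_+)=(0,1)$.* Now $T_\theta$ is within constant factors of $(bR+P_\theta)/(b+1)$. Thus $S$ concentrates on $\{0,s_0\}$, with mass at least $c$ near $0$ whenever $b\ge\frac12$. Since $q_n(b<\frac12)\le\frac12$, the upper limit in (10) is at most $(1-c/2)s_0$. This is again a contradiction. ∎

## E Proof of Theorem 5

In this section, $\|\cdot\|$ denotes $\|\cdot\|_{\rm mis}$.

**Step 1: the limit problem.** The function $H(\cdot,\delta)$ decreases strictly from $\psi(\infty)$ to $\psi(0+)$. For $\lambda$ between these values, let $\omega_\lambda(\delta)$ be the root of $H=\lambda$. It is jointly continuous, and it decreases strictly in $\lambda$ from $\infty$ to $0$. For fixed $\lambda$, we claim that
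$$e^{-C(1+\delta^2)}\le\omega_\lambda(\delta)\le C.\tag{11}$$

Since $\alpha_+\le1$, we have $\psi(t)\le\lambda'+Ct$ for some $\lambda'<\lambda$. This gives the upper bound.

For the lower bound, choose $u_0$ with $\Psi(u_0)>\lambda$. Since $\alpha_-\ge0$, we have $\Psi(u)\ge\Psi(u_0)-C(u_0-u)_+$. At $\log b=-u_0-\delta^2/2-y$ with $y>0$, this gives
$$H(b,\delta)\ge\Psi(u_0)-C\,\mathbb E(\delta X-y)_+\ge\Psi(u_0)-C\delta^2/y.$$
The right side exceeds $\lambda$ when $y$ is a large multiple of $1+\delta^2$. This proves (11).

It follows that a unique $\lambda_*$ normalizes $\phi\,\omega_{\lambda_*}$. Write $\omega=\omega_{\lambda_*}$. Define
$$\Phi(b,\delta)=b\,\mathbb Ef(V_\delta/b),\qquad \Phi(0,\delta)=f'(\infty),\qquad \Phi(b,\infty)=f'(\infty)+bf(0),$$
$$\chi(\delta)=\min_{b\ge0}\{\Phi(b,\delta)+\lambda_*b\}.$$
For finite $\delta$, we have $\partial_b\Phi=-H$, so the unique minimizer is $\omega(\delta)$. In particular, $\chi(\delta)<f'(\infty)=\chi(\infty)$.

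If $\delta<\delta'<\infty$, then $V_{\delta'}$ has the law of $V_\delta$ times an independent, nonconstant factor of mean one. By the strict Jensen inequality, $\chi$ is strictly increasing on $[0,\infty]$.

**Step 2: upper bound.** Take $R=P_{\hat\theta_n}$ and $b=\omega(\|h\|)/Z_n$. The normalizer $Z_n$ tends to one by (A2) and (11).

Put $\zeta_i=n^{-1/2}\nabla\log p_{\hat\theta_n}(z_i\mid x_i)$. Then $|\zeta_i|\le2B_i/\sqrt n$. Under $P_{\hat\theta_n}$, the $\zeta_i$ are centered, and $\sum_i\mathbb E\zeta_i\zeta_i^\top\to I_{\rm mis}$ by the uniform law of large numbers. For fixed $h$ and $\theta=\hat\theta_n+h/\sqrt n$,
$$\log\frac{p_\theta(z_i\mid x_i)}{p_{\hat\theta_n}(z_i\mid x_i)}=h^\top\zeta_i+O(B_i^2/n).\tag{12}$$
By (A3), $b\,\mathbb E_Rf(W_\theta/b)\to\Phi(\omega(\|h\|),\|h\|)$.

The conditions on $\alpha_\pm$ give $f(t)\le C(t-1)\log t$. Therefore
$$b\,\mathbb E_Rf(W_\theta/b)\le C\{\mathrm{KL}(P_\theta\|R)+b\,\mathrm{KL}(R\|P_\theta)+(b-1)\log b\}\le C(1+|h|^2).$$
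The last step uses (11) and the Hessian bound in (A2). Dominated convergence now gives
$$\limsup_n\,(\min D_f+\lambda_*)\le\int\phi(h)\chi(\|h\|)\,\mathrm dh<\infty.\tag{13}$$

**Step 3: limits of the optimal local factors.** Now let $(q_n,R)$ be optimal. It suffices to show that every subsequence has a further subsequence along which the theorem holds. Put $t_i=\|r_i-p_{\hat\theta_n}(\cdot\mid x_i)\|_1$.

Suppose first that $\sum_it_i^2\to\infty$. By (12), the same holds with $p_\theta$ in place of $p_{\hat\theta_n}$, for each fixed $h$. The Hellinger affinity of $P_\theta$ and $R$ then tends to zero. So there are events whose probability tends to one under $P_\theta$ and to zero under $R$. In this case, set $\delta(h)=\infty$.

Otherwise we may assume that $\sum_it_i^2$ is bounded. Under $R$, the mean of $\sum_i\zeta_i$ has norm at most $2n^{-1/2}\sum_iB_it_i=O(1)$. Its covariance differs from that under $P_{\hat\theta_n}$ by at most $Cn^{-1}\sum_iB_i^2t_i\to0$. By Lindeberg's theorem, along a subsequence, $\sum_i\zeta_i$ converges under $R$ to $\mathcal N(y,I_{\rm mis})$ for some $y$.

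The same argument and (12) show that, under $P_\theta$, it converges to $\mathcal N(I_{\rm mis}h,I_{\rm mis})$. If $y$ is outside the range of $I_{\rm mis}$, the two limits are mutually singular, and we again set $\delta(h)=\infty$. If $y=I_{\rm mis}h_0$, their likelihood ratio has the law of $V_{\delta(h)}$, where $\delta(h)=\|h-h_0\|$.

**Step 4: lower bound.** We have $\min D_f+\lambda_*=\int\tilde\pi_nY_n$, where
$$Y_n(h)=b\,\mathbb E_Rf(W_\theta/b)+\lambda_*b\ \ge\ b\{f(1/b)+\lambda_*\}.$$
Since $f(0)+\lambda_*>0$, the right side is bounded below and tends to infinity with $b$. If $b\to\beta<\infty$ along a subsequence at a fixed $h$, then (A1) and Step 3 give
$$\liminf Y_n(h)\ge\Phi(\beta,\delta(h))+\lambda_*\beta\ge\chi(\delta(h)).\tag{14}$$
Fatou's lemma and (13) yield
$$\int\phi(h)\chi(\delta(h))\,\mathrm dh\le\int\phi(h)\chi(\|h\|)\,\mathrm dh.$$
This excludes $\delta\equiv\infty$.

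Anderson's (1955) inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. So, for $h\sim\phi$, the variable $\|h-h_0\|$ stochastically dominates $\|h\|$. Since $\chi$ is strictly increasing, the two must have the same law. Comparing second moments gives $\|h_0\|=0$, and hence $\delta(h)=\|h\|$.

The bounds (13) and (14) now match. It follows that $\tilde\pi_nY_n\to\phi\,\chi(\|\cdot\|)$ in $L^1$, and almost everywhere along a subsequence. At each point of convergence, (14) forces every limit point of $b$ to equal $\omega(\|h\|)$. Scheffé's lemma completes the proof. ∎

## F Proof of Theorem 6

Put $\sigma(u)=e^{-u/2}\Psi(u)$. Identity (4) says that $\sigma$ is odd. Shifting the mean of $X$ by $\delta/2$ gives
$$H(1,\delta)=e^{-\delta^2/8}\,\mathbb E\,\sigma(\delta X).\tag{15}$$

**Step 1: 1 ⇒ 2.** Let $f$ be as in Theorem 5, and take any model with $k=1$ and $I_{\rm mis}\ne0$. By that theorem and (A2), $f$ is exact if and only if $\omega\equiv1$. This holds if and only if $H(1,\delta)$ is constant, and so equal to $H(1,0)=0$. By (15) and (A4), that is equivalent to (4).

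If $f$ is exact in every model, Theorem 4 gives $\alpha_+=1$ and $\alpha_->0$. The preceding paragraph then applies and gives (4).

**Step 2: 2 ⇔ 3.** Put $w(u)=\int_0^u\nu$. Differentiating the formula in condition 3 gives
$$\Psi(u)=e^uw(u),\qquad \Psi(-u)=-w(u)\qquad(u\ge0).$$
This implies condition 2. Conversely, condition 2 gives $f(0)=-\psi(0+)=c_+<\infty$, and so $\alpha_->0$. The display then holds with $\nu(a)=\rho(-a)$. Finally, $\psi$ determines $f$, because $(f/t)'=\psi/t^2$ and $f(1)=0$.

For the remaining steps, assume only that $\alpha_+=1$ and $\alpha_->0$. By Theorem 4 and (A2), both $q_n(N_n^c)$ and $\pi_n(N_n^c)$ are at most $Ce^{-cn^{1/3}}$.

**Step 3: loose models.** The set of product distributions is compact. In a loose model there is therefore $\eta>0$ such that the following holds with positive probability: for all $|\theta-\theta_0|\le\eta$, the Hellinger affinity of $p_\theta(\cdot\mid x)$ with every product is at most $1-\eta$. Hence $\sup_{\theta\in N_n}\mathbb E_R\sqrt{W_\theta}\to0$.

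**Step 4: models that are not loose.** Here $p_{\theta_0}(\cdot\mid x_i)=\prod_jp_{ij}$ for all $i$. We show that
$$\sup_{\theta\in N_n}\max_i\|\ell_i(\theta,\cdot)\|_\infty\to0.\tag{16}$$
By (A2), $\log\{p_\theta(z\mid x_i)/p_{\theta_0}(z\mid x_i)\}\to0$ uniformly in $i$, $z$ and $\theta\in N_n$. So it suffices to show that the oscillation of $\log(p_{ij}/r_{ij})$ tends to zero uniformly in $i$ and $j$.

Suppose instead that it exceeds $2\eta$ for some $i,j$, along a subsequence. Let $a$ maximize $p_{ij}/r_{ij}$, and let $a'$ minimize it. Write $L^a$ for $L$ with $z_{ij}$ set to $a$. For large $n$, we have $L^a-L^{a'}\ge\eta$ on $N_n$.

Since $\alpha_+=1$, there is $c_\eta>0$ with $\Psi(u)-\Psi(u-\eta)\ge c_\eta(e^u-\frac12)$ for all $u$. Since $p_{ij}(a)\ge r_{ij}(a)$,
$$\mathbb E_Q[e^{L^a};N_n]=\int_{N_n}\pi_n(\theta)\,\frac{p_\theta(z_{ij}=a\mid x_i)}{r_{ij}(a)}\,\mathrm d\theta\ge1-o(1).$$
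So $N_n$ contributes at least $c_\eta/2-o(1)$ to $\mathbb E_Q[\Psi(L^a)-\Psi(L^{a'})]$.

Because $|\Psi(u)|\le C(1+e^u)$, the contribution of $N_n^c$ has absolute value at most
$$C\{q_n(N_n^c)+e^{(k+1)B_i}\pi_n(N_n^c)\}.$$
This tends to zero, since $\max_iB_i=o(n^{1/3})$. We have contradicted (2), which proves (16).

**Step 5: 2 ⇒ 1.** For every $\eta>0$,
$$|\psi(t)-c_+t+f(0)|\le\eta(1+t)+C_\eta\sqrt t.$$
So if $\mathbb EW=1$ and $\mathbb E\sqrt W\to0$, then
$$\mathbb E\,\psi(W/\beta)\to H(\beta,\infty):=c_+/\beta-f(0)\quad\text{for each }\beta>0.\tag{17}$$
Take any sequence $\theta_n\in N_n$. By Steps 3 and 4 and (A3), every subsequence has a further subsequence along which $\mathbb E_R\psi(W_{\theta_n}/\beta)\to H(\beta,\delta)$ for all $\beta>0$, for some $\delta\in[0,\infty]$.

Assume (4). Then $H(1,\delta)=0$ on $[0,\infty]$, by (15) and the equality $c_+=f(0)$. Each $H(\cdot,\delta)$ is strictly decreasing. So for fixed $\eta\in(0,1)$ and large $n$,
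$$\mathbb E_R\,\psi\Big(\frac{W_\theta}{1-\eta}\Big)>0>\mathbb E_R\,\psi\Big(\frac{W_\theta}{1+\eta}\Big)\quad\text{for all }\theta\in N_n.$$
Compare this with (1). If $\lambda\ge0$, then $b<1+\eta$ on $N_n$, and $\int(q_n-\pi_n)_+\le\eta+o(1)$. If $\lambda<0$, then $b>1-\eta$ on $N_n$, and $\int(\pi_n-q_n)_+\le\eta+o(1)$. Both integrals equal the total variation distance, so $f$ is exact.

In a loose model, only $\delta=\infty$ occurs. The same argument then works without (4), with $H(1,\infty)$ in place of the threshold $0$. ∎

## G Proof of Theorem 7

The forward KL is minimized by the product of the marginals, which proves sufficiency. For necessity, models with $d=1$ include all those used to prove 1 ⇒ 2 in Theorems 4 and 6. (For the latter, use a two-component mixture with one unknown mean.) So $\alpha_+=1$, $\alpha_->0$, $c_+=f(0)$, and $\sigma(u)=e^{-u/2}\Psi(u)$ is odd.

Let $x_i\sim\mathcal N_2(\theta,\Sigma)$, with unit variances, correlation $\varrho\in(0,1)$, a uniform prior and no local variables. In the coordinates $h$, the posterior $P$ converges in total variation to $\mathcal N(0,\Sigma)$. By hypothesis, $Q$ converges to $\mathcal N(0,\mathrm{Id})$.

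Perturb $q_1$ by a bounded multiplicative factor. Since $|\psi(t)|\le C(1+t)$, we may differentiate under the integral. Optimality gives
$$\mathrm{Cov}_Q\big(\varphi(h_1),\ \psi(\mathrm dP/\mathrm dQ)\big)=0\quad\text{for all bounded }\varphi.$$
The map $(p,q)\mapsto q\psi(p/q)$ extends to a continuous function on $[0,\infty)^2$ that is homogeneous of degree one. The identity therefore passes to total variation limits.

In the limit, the conditional law of $h_2$ is $\mathcal N(m,v)$, with $m=\varrho h_1$ and $v=1-\varrho^2$. Let $\ell_{m,v}$ be its log density ratio against $\mathcal N(0,1)$. We conclude that $\mathbb E\Psi(\ell_{m,v}(X))$ does not depend on $m$. Letting $m\to\infty$ and using (17) shows that
$$\mathbb E\,\Psi(\ell_{m,v}(X))=0\quad\text{for all }m\in\mathbb R,\ v\in(0,1).$$

Differentiate in $v$ from the left at $v=1$. The bound $\rho(u)\le C(1+e^u)$ justifies this, and we obtain
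$$\mathbb E\big[\rho(mX-m^2/2)\{(X-m)^2-1\}\big]=0.$$
Substitute $\rho(u)=e^{u/2}(\sigma'+\sigma/2)(u)$ and shift the mean of $X$ by $m/2$:
$$\mathbb E\big[(\sigma'+\sigma/2)(mX)\,\{X^2-1-mX+m^2/4\}\big]=0.$$
The function $\sigma$ is odd and $\sigma'$ is even. Integration by parts gives $\mathbb E[X\sigma(mX)]=m\,\mathbb E\sigma'(mX)$. So the last display reduces to
$$\mathbb E[\sigma'(mX)(X^2-1)]=\tfrac14m^2\,\mathbb E\,\sigma'(mX).$$

Put $y(s)=\mathbb E\sigma'(\sqrt sX)$. At $s=m^2$, the left side equals $2sy'(s)$. Hence $y'=y/8$, and
$$y(s)=\sigma'(0)\,e^{s/8}=\sigma'(0)\,\mathbb E\cosh(\sqrt sX/2).$$
By (A4), the even function $\sigma'(u)-\sigma'(0)\cosh(u/2)$ vanishes. Thus $\psi(t)=\sigma'(0)(t-1)$, and $f(t)=\sigma'(0)(t\log t-t+1)$. ∎
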